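# PREFLOW SWEEPS ALONG VERTEX ORDERINGS FIXED IN ADVANCE

Claude

*Autonomous unpublished manuscript*

*Abstract* The maximum flow algorithm of Matsuoka and Fujishige sweeps a preflow toward the sink along a maximum adjacency (MA) ordering, which is computed without regard to where the excess lies. Consider a network with $n$ vertices and integer capacities, and let $\lambda$ be the smallest maximum flow value from a vertex to the sink. One MA ordering carries at least $\lambda/n$ from every source. We ask what $k$ orderings can carry if all of them are fixed before the source is known and only the pushed amounts may depend on it. We prove that in every directed network some $k$ orderings carry $\lfloor\lambda/(2n^{1/k})\rfloor$ from every source. In the worst case this is optimal up to a factor $O(k)$. In undirected and Eulerian networks, $O(\log^2 n)$ orderings carry $\lambda$ itself. If each source is instead measured against its own maximum flow value, then some directed networks force a polynomial loss even with $n^{\Omega(1)}$ orderings.

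**Keywords**: Maximum flow, MA ordering, preflow, arc-connectivity, stable matching

## 1. Introduction

MA orderings come from the work of Nagamochi and Ibaraki [13] on edge-connectivity. Fujishige [6] built a maximum flow algorithm on them, and Matsuoka and Fujishige [12] gave a preflow version. An iteration of the latter orders the vertices starting from the sink. It then makes a *sweep*, in which the vertices, from last to first, push their excess to earlier vertices. The ordering depends only on the residual network and the sink. Wherever the excess lies, the sweep closes at least a $1/n$ fraction of the gap to the optimum [12, Lemma 3.2].

Thus one ordering can be chosen without knowing the source. The second ordering of the algorithm does depend on the source, through the new residual network. In this paper we ask how much is lost if the later orderings are also fixed in advance.

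Let $\lambda(s)$ be the maximum flow value from $s$ to the sink, and let $\lambda=\min_s\lambda(s)$. Let $\delta_k$ be the largest amount that a single sequence of $k$ orderings can carry to the sink from every source, with one sweep per ordering. The pushed amounts may be chosen with knowledge of the source, so they need not be the greedy amounts of [12]. Then $\delta_1\le\delta_2\le\cdots\le\lambda$. For integer capacities bounded by $U$ we prove the following.

1. Every directed network has $\delta_k\ge\lfloor\lambda/(2n^{1/k})\rfloor$ (Theorem 3.3), and some undirected networks have $\delta_k<4k\lambda/n^{1/k}$ (Theorem 4.1). In particular, $\lceil\log_2n\rceil$ orderings carry $\lfloor\lambda/4\rfloor$, while any fixed fraction of $\lambda$ can require $\Omega(\log n/\log\log n)$ orderings.
2. In Eulerian networks, which include undirected ones, $\delta_k=\lambda$ for some $k=O(\log^2n)$. In these networks $O(\varepsilon^{-1}\log^2n\log nU)$ orderings carry $\lambda(s)/(1+\varepsilon)$ from every $s$ (Theorem 3.5 and Corollary 3.6).
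3. The last statement fails for general directed networks. There are unit-capacity networks with $k^{O(1)}$ vertices in which any $k$ orderings carry at most $2\lambda(s)/k$ from some $s$ (Theorem 4.2).

These are results on what orderings can carry. They do not give a faster maximum flow algorithm.

The closest earlier work concerns $k=1$. Ohara and Imahori [14] used an MA ordering to find an acyclic subgraph that maximizes the smallest flow value to a destination. For larger $k$, Edmonds' branching theorem [4] gives $\delta_k\ge\min\{k,\lambda\}$, and alternating an ordering of the non-sink vertices with its reverse gives $\delta_n=\lambda$. We know of no earlier bound that reaches a constant fraction of $\lambda$ with $o(n)$ orderings for arbitrary capacities.

Two recent papers also replace a digraph by acyclic ones. Assadi, Hoppenworth and Wein [2] cover distances and reachability by a few acyclic graphs. Haeupler, Jiang and Saranurak [8] approximate all maximum flow values within a factor $n^{o(1)}$ by an acyclic graph of almost linear size on copies of the vertices. Their copies need not be arranged in complete sweeps, and Theorem 4.2 shows that $n^{o(1)}$ sweeps cannot give such a guarantee.

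Section 2 defines sweeps and treats a single ordering. Section 3 constructs the orderings, and Section 4 gives the two families of hard instances. Section 5 lists the remaining questions.

## 2. Preflows, Orderings and Sweeps

Let $\mathcal N=(G=(V,A),t,c)$ be a network with $n=|V|\ge2$, sink $t$ and capacities $c:A\to\{1,\dots,U\}$. We assume that $G$ has no loops or parallel arcs and that every vertex can reach $t$. We call $\mathcal N$ *Eulerian* if the entering and leaving capacities agree at each vertex. An undirected edge stands for two opposite arcs of equal capacity.

For $X\subseteq V$ let $\kappa(X)$ be the total capacity of the arcs leaving $X$. By the max-flow min-cut theorem,
$$\lambda=\min\{\kappa(X)\mid\emptyset\ne X\subseteq V\setminus\{t\}\}\ge1 .$$

For $\varphi:A\to\mathbf Z_+$ with $\varphi\le c$, let $\partial\varphi(v)$ be the outflow minus the inflow at $v$. Functions on $V$ are extended to subsets by summation. For each $a\in A$, the *residual network* $\mathcal N_\varphi$ contains $a$ with capacity $c(a)-\varphi(a)$ and its reversal with capacity $\varphi(a)$. We write $\kappa_\varphi(X)$ and $\rho_\varphi(X)$ for the residual capacities leaving and entering $X$. Then
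$$\kappa_\varphi(X)=\kappa(X)-\partial\varphi(X).\tag{2.1}$$

Given a source $s\neq t$, we call $\varphi$ a *preflow* if the *excess* $-\partial\varphi(v)$ is nonnegative for all $v\ne s$. The supply at $s$ is unlimited.

An *ordering* is a list $\sigma=(v_0(=t),v_1,\dots,v_{n-1})$ of all vertices. An arc $(v_i,v_j)$ *descends* in $\sigma$ if $j<i$. A *sweep* along $\sigma$ visits $v_{n-1},\dots,v_1$ in turn. At each vertex it may push any integer amounts along descending residual arcs leaving that vertex, provided that $\varphi$ remains a preflow.

For $\Sigma=(\sigma_1,\dots,\sigma_k)$, let $\mathrm{val}(\Sigma,s)$ be the largest excess at $t$ obtainable from $\varphi=0$ by sweeps along $\sigma_1,\dots,\sigma_k$ in this order. Define
$$\delta_k=\max_{\Sigma=(\sigma_1,\dots,\sigma_k)}\ \min_{s\ne t}\ \mathrm{val}(\Sigma,s).$$

When speaking of walks, we regard an arc $a$ as $c(a)$ parallel unit arcs. A *trail* is a directed walk that repeats no unit arc. Trails are *disjoint* if they share no unit arc. A walk is *$\Sigma$-monotone* if it is a concatenation of $k$ pieces, possibly of length zero, such that all arcs of the $j$th piece descend in $\sigma_j$.

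**Lemma 2.1.**
(i) *If $G$ has $d$ disjoint $\Sigma$-monotone trails from $s$ to $t$, then $\mathrm{val}(\Sigma,s)\ge d$.*
(ii) *Every vertex that receives flow during sweeps along $\Sigma$ with source $s$ is the end of a $\Sigma$-monotone walk from $s$ in $G$.*

*Proof.* (i) In the $j$th sweep, move one unit along the $j$th piece of each trail. The sweep visits the vertices of a piece in the order in which the unit needs them. Disjointness gives the capacity constraints.

(ii) Consider the first push into a vertex $w\ne s$. Since $w$ has not pushed before, no arc leaving $w$ carries flow. Hence this push uses an original arc $(v,w)$, where $v=s$ or $v$ received flow earlier. Tracing back gives a walk from $s$ in $G$ whose arcs were used in chronological order. Such a walk is $\Sigma$-monotone. □

For an ordering, let $b(v_i)$ be the capacity from $v_i$ to $\{v_0,\dots,v_{i-1}\}$. In an *MA ordering*, each $v_i$ maximizes the capacity to this set among the vertices not yet listed. The following fact is essentially known [6, 14].

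**Lemma 2.2.** *For an MA ordering, $\delta_1=\min_{i\ge1}b(v_i)\ge\lambda/(n-1)$.*

*Proof.* In one sweep along any ordering, the source $v_i$ can emit at most $b(v_i)$. If it emits only $\min_{j\ge1} b(v_j)$, then every vertex can pass on all that it receives. So the ordering guarantees exactly $\min_{j\ge1} b(v_j)$.

Let an MA ordering attain this minimum at $v_l$, and put $W=\{v_0,\dots,v_{l-1}\}$. Every vertex outside $W$ has capacity at most $b(v_l)$ to $W$. Hence $\lambda\le\kappa(V\setminus W)\le(n-1)b(v_l)$. Moreover, in any other ordering the first vertex outside $W$ has capacity at most $b(v_l)$ to its predecessors. □

## 3. Construction of the Orderings

### 3.1. Directed networks

We choose vertex sets $S_0=V\setminus\{t\},S_1,\dots,S_k=\emptyset$ of geometrically decreasing size, not necessarily nested. The ordering $\sigma_j$ will lead from $S_{j-1}$ to $S_j\cup\{t\}$. Each set is obtained from the preceding one by the following procedure, whose input is a supply $e:V\to\mathbf Z_+$ with $e(t)=0$.

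**Procedure** Hubs($\mathcal N,e$)

**Step 0**: Put $T\leftarrow\emptyset$ and $\varphi\leftarrow0$. Throughout, $x$ denotes $e-\partial\varphi$.

**Step 1**: For each $v\notin T\cup\{t\}$, compute the largest amount $\mu(v)$ that a flow in $\mathcal N_\varphi$ can gather at $v$ when each $w\notin T$, including $v$ itself, supplies at most $x(w)$.

**Step 2**: If no such $v$ has $\mu(v)\ge\lambda$, return $T$. Otherwise choose one, augment $\varphi$ by a corresponding integer flow, put $T\leftarrow T\cup\{v\}$, and go to Step 1.

The main procedure uses $d=\lfloor\lambda/(2n^{1/k})\rfloor$. We assume $d\ge1$, since otherwise there is nothing to prove.

**Procedure** Fixed-Orderings($\mathcal N,k$)

Put $S_0\leftarrow V\setminus\{t\}$, and perform the following steps for $j=1,\dots,k$.

**Step 1**: (Choosing hubs) Let $e=2d$ on $S_{j-1}$ and $e=0$ elsewhere. Put $S_j\leftarrow$ Hubs($\mathcal N,e$).

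**Step 2**: (Routing to the hubs) Find an acyclic integer flow $f_j\le c$ that sends $d$ units from each vertex of $S_{j-1}\setminus S_j$ to $S_j\cup\{t\}$ and uses no arc with tail in $S_j\cup\{t\}$.

**Step 3**: (Ordering) Choose an ordering $\sigma_j$ in which all arcs used by $f_j$ descend.

The first lemma shows that few hubs are chosen and that Step 2 is feasible. Placing few sinks so that given supplies can be routed is, with arcs reversed, the simultaneous source location problem [1]. Here we need a bound in terms of the connectivity. The proof counts arcs leaving the private parts of a minimal cover, a device that we know from Lovász [11].

**Lemma 3.1.** *The set $T$ returned by* Hubs($\mathcal N,e$) *satisfies $|T|\le e(V)/\lambda$, and*
$$e(Y)\le2\kappa(Y)\qquad\text{for all }Y\subseteq V\setminus(T\cup\{t\}).$$

*Proof.* The procedure maintains $x(v)\ge\lambda$ for $v\in T$ and $0\le x(v)\le e(v)$ for $v\notin T$. Since $x(V)=e(V)$, the bound on $|T|$ follows. We also have $\partial\varphi(v)\ge0$ for $v\notin T$.

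Consider the final $\varphi$ and a nonempty $Y\subseteq V\setminus(T\cup\{t\})$. Each $v\in Y$ has $\mu(v)<\lambda$. By the max-flow min-cut theorem, $v$ lies in a set $Z\subseteq V$ with
$$x(Z\setminus T)+\rho_\varphi(Z)<\lambda.\tag{3.1}$$
Choose a minimal family $Z_1,\dots,Z_p$ of such sets covering $Y$, and put
$$Y_i=(Y\cap Z_i)\setminus\bigcup_{j\ne i}Z_j .$$
These sets are pairwise disjoint, and they are nonempty by minimality. Hence $\kappa(Y_i)\ge\lambda$.

Consider a residual arc leaving $Y_i$. If its head is in $Y$, then the head lies in some $Z_j$ with $j\ne i$, and the tail does not. So the arc leaves $Y$ or enters some $Z_j$. Therefore
$$\sum_i\kappa_\varphi(Y_i)\le\kappa_\varphi(Y)+\sum_j\rho_\varphi(Z_j).$$
Adding $\sum_i\partial\varphi(Y_i)\le\partial\varphi(Y)$ and using (2.1), we get
$$p\lambda\le\sum_i\kappa(Y_i)\le\kappa(Y)+\sum_j\rho_\varphi(Z_j).$$
Together with (3.1), this yields
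$$x(Y)\le\sum_jx(Z_j\setminus T)<p\lambda-\sum_j\rho_\varphi(Z_j)\le\kappa(Y).$$
Finally $\partial\varphi(Y)\le\kappa(Y)$, so $e(Y)=x(Y)+\partial\varphi(Y)\le2\kappa(Y)$. □

Each $f_j$ is feasible by itself, but the $k$ flows may use the same arcs. Simply concatenating their paths could overload an arc by a factor $k$. The next lemma avoids this loss. It adapts the stable matching argument by which Conforti, Hassin and Ravi [3] join two systems of disjoint paths at a common end.

**Lemma 3.2.** *Let $\mathcal Q$ be a family of disjoint trails ending in $Z\subseteq V$. Let $P_1,\dots,P_d$ be disjoint trails, each ending in $Z$ or at a vertex that lies on at least $d$ members of $\mathcal Q$. Then there are disjoint trails $P'_1,\dots,P'_d$ ending in $Z$ such that $P'_i$ is an initial segment of $P_i$, possibly followed by a final segment of a member of $\mathcal Q$.*

*Proof.* For each vertex of $Z$, add to $\mathcal Q$ $d$ copies of the trail of length zero at that vertex. Now the end of each $P_i$ lies on at least $d$ members.

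Form a bipartite multigraph between the indices $i$ and the members $Q$ of $\mathcal Q$, with two kinds of edges.

- For each unit arc common to $P_i$ and $Q$, there is an edge $iQ$ located at that arc.
- If the end of $P_i$ lies on $Q$, there is an edge $iQ$ located at the end of $P_i$ and at one occurrence of that vertex on $Q$.

Index $i$ prefers edges located earlier on $P_i$, and $Q$ prefers edges located later on $Q$. Ties are broken arbitrarily. The algorithm of Gale and Shapley [7], which applies unchanged to parallel edges, gives a stable matching. That is, every edge outside the matching has an end that is matched by an edge it prefers.

Every index is matched, since otherwise its $d$ or more distinct neighbors would all be matched to the other $d-1$ indices. If $i$ is matched to $Q$, let $P'_i$ follow $P_i$ up to the location of the matching edge, and then follow $Q$ to its end. If the location is an arc, we count this arc as part of the segment of $Q$.

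The initial segments are mutually disjoint, and so are the final segments. Suppose that a unit arc $a$ lies in the initial segment of some $P_i$ and in the final segment of some $Q$. Then $i$ prefers the edge $iQ$ located at $a$ to its matching edge, so this edge is outside the matching. It is the only edge located at $a$. Hence the matching edge of $Q$ is located strictly before $a$ on $Q$, and $Q$ also prefers the edge at $a$. This contradicts stability. Thus the $P'_i$ are disjoint trails. □

We now analyze Fixed-Orderings. By Lemma 3.1, every set $Y$ disjoint from $S_j\cup\{t\}$ satisfies $d\,|Y\cap S_{j-1}|\le\kappa(Y)$. This is the cut condition for the flow of Step 2, and canceling cycles makes that flow acyclic. The same lemma gives
$$|S_j|\le\frac{2d}{\lambda}|S_{j-1}|\le n^{-1/k}|S_{j-1}| .$$
So $|S_k|\le(n-1)/n$, which means that $S_k=\emptyset$.

Fix a source $s$. We claim that for each $j$ there are $d$ disjoint $(\sigma_1,\dots,\sigma_j)$-monotone trails from $s$ to $S_j\cup\{t\}$. For $j=0$, take trails of length zero. For $j\ge1$, decompose $f_j$ into a family $\mathcal Q$ of disjoint paths, of which $d$ start at each vertex of $S_{j-1}\setminus S_j$. Apply Lemma 3.2 to the trails for $j-1$, with $Z=S_j\cup\{t\}$. All members of $\mathcal Q$ descend in $\sigma_j$, so the new trails are monotone, and the claim follows.

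The case $j=k$ and Lemma 2.1(i) prove our main theorem.

**Theorem 3.3.** *For every network $\mathcal N$ and every $k\ge1$,*
$$\delta_k\ge\left\lfloor\frac{\lambda}{2n^{1/k}}\right\rfloor .$$
*In particular, $\delta_k\ge\lfloor\lambda/4\rfloor$ for $k=\lceil\log_2n\rceil$. Each of the orderings is found in polynomial time, using $O(n^2)$ maximum flow computations.*

The induction never uses that the trails have a common start. So the same orderings can deliver any $d$ units of excess, however these are distributed over the vertices.

### 3.2. Eulerian networks

The flows $f_j$ have $d$ paths *starting* at each eliminated vertex. For $d=\lambda$ this is too much to ask. In a complete graph with unit capacities, no two vertices can simultaneously send $\lambda$ units each to the other vertices. Lemma 3.2, however, needs only $d$ trails *passing through* each eliminated vertex. In Eulerian networks this allows us to reach $\lambda$.

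We use the following theorem of Frank [5] and Jackson [10]. Let $(z,w)$ be an arc of a loopless Eulerian multidigraph. Then there is an arc $(v,z)$ such that replacing these two arcs by $(v,w)$ preserves the maximum number of arc-disjoint paths between every ordered pair of vertices other than $z$.

Put $L=\lceil\log_2n\rceil$, and label the vertices by distinct binary strings of length $L$.

**Lemma 3.4.** *Let $\mathcal N$ be Eulerian, and let $S\subseteq V\setminus\{t\}$ be a nonempty set with $\lambda(v)\ge d$ for all $v\in S$. There are a set $R\subseteq S$ with $|R|\ge|S|/2$, a sequence $\Sigma$ of $2L+1$ orderings, and a family $\mathcal Q$ of disjoint $\Sigma$-monotone trails ending in $(S\setminus R)\cup\{t\}$, such that each vertex of $R$ lies on at least $d$ members of $\mathcal Q$.*

*Proof.* Apply the theorem of Frank and Jackson to the unit arcs, deleting loops as they arise, until all vertices outside $S\cup\{t\}$ are isolated. We obtain a loopless Eulerian multidigraph $H$ on $S\cup\{t\}$ in which each $v\in S$ has out-degree $D(v)\ge d$. The arcs of $H$ represent disjoint trails of $G$ whose interior vertices lie outside $S\cup\{t\}$.

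Partition $S$ into two parts, one of which may be empty, so as to maximize the number of arcs of $H$ between them, counted in both directions. Let $R$ be a larger part. Call an arc of $H$ with tail in $R$ *inner* if its head is in $R$, and *outer* otherwise.

Let $v\in R$ have $i(v)$ entering and $o(v)$ leaving inner arcs. Moving $v$ to the other part does not improve the partition. Hence at most half of the $2D(v)$ arcs at $v$ are inner, that is,
$$i(v)\le D(v)-o(v).\tag{3.2}$$
The right-hand side is the number of outer arcs leaving $v$.

Divide the inner arcs into $2L$ classes, according to the first position at which the labels of tail and head differ and the digit of the tail at that position. The outer arcs form one further class. Within a class, no vertex is both a tail and a head, and $t$ is not a tail.

For each class, take the union of the corresponding trails in $G$. In this union the tails have no entering arcs, the heads have no leaving arcs, and all other vertices are balanced. Delete directed cycles until none is left, and decompose the rest into paths from tails to heads. This may change which tail is joined to which head. But it preserves the number of paths starting and ending at each vertex, and each path has distinct ends.

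The paths of a class form an acyclic graph with no arc leaving $t$, so they all descend in one ordering. Let $\Sigma$ list these orderings, with that of the outer class last.

By (3.2), we can continue every inner path ending at $v$ by a different outer path starting at $v$. Let $\mathcal Q$ consist of these concatenations and the unused outer paths. Its members are disjoint and $\Sigma$-monotone, and they end in $(S\setminus R)\cup\{t\}$. The $D(v)$ paths starting at $v\in R$ belong to distinct members, because no inner path leads from $v$ to $v$. □

Start with $S=\{v\neq t\mid\lambda(v)\ge d\}$, and apply Lemma 3.4 repeatedly, replacing $S$ by $S\setminus R$. After at most $L$ rounds $S$ is empty. Concatenate the resulting sequences of orderings.

Given a source in the initial set, start with $d$ trails of length zero, and apply Lemma 3.2 in each round with $Z=(S\setminus R)\cup\{t\}$. This gives $d$ disjoint monotone trails to $t$. By Lemma 2.1(i) we obtain the following.

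**Theorem 3.5.** *Let $\mathcal N$ be Eulerian and let $d$ be a positive integer. There is a sequence $\Sigma$ of at most $L(2L+1)$ orderings such that $\mathrm{val}(\Sigma,s)\ge d$ whenever $\lambda(s)\ge d$. In particular, $\delta_k=\lambda$ for all $k\ge L(2L+1)$.*

**Corollary 3.6.** *Let $\mathcal N$ be Eulerian and $0<\varepsilon\le1$. There is a sequence $\Sigma$ of $O(\varepsilon^{-1}\log^2n\log nU)$ orderings with $\mathrm{val}(\Sigma,s)\ge\lambda(s)/(1+\varepsilon)$ for every $s\ne t$.*

*Proof.* Concatenate the sequences of Theorem 3.5 for $d=\lceil(1+\varepsilon)^j\rceil$, where $0\le j\le\log_{1+\varepsilon}nU$. A source with $(1+\varepsilon)^j\le\lambda(s)<(1+\varepsilon)^{j+1}$ uses the $j$th sequence and pushes nothing in the other sweeps. □

## 4. Hard Instances

### 4.1. A family for the trade-off

**TREE Family** Let $k\ge1$ and $r\ge2$. Take the complete $r$-ary tree of depth $k$ with root $t$, and give its edges capacity $1$. Join every two siblings by an edge of capacity $r$. This undirected network has $n<2r^k$ vertices.

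We have $\lambda=r$. Indeed, $\kappa(V\setminus\{t\})=r$. For any nonempty $X\not\ni t$, consider a vertex of $X$ of least depth. Either one of its siblings is outside $X$, or all $r$ children of its parent are in $X$ while the parent is not. In both cases $\kappa(X)\ge r$.

**Theorem 4.1.** *The TREE network satisfies $\delta_k\le2k\lambda/r<4k\lambda/n^{1/k}$. The same holds after all capacities are multiplied by a positive integer.*

*Proof.* Let $\sigma_1,\dots,\sigma_k$ be given. Put $w_{k+1}=t$. For $j=k,\dots,1$, let $w_j$ be the child of $w_{j+1}$ that comes first in $\sigma_j$. Take the leaf $w_1$ as the source. Let $B_j$ consist of $w_j$ and its descendants, and let $a_j$ be the total excess outside $B_j$ after the $j$th sweep. Put $a_0=0$.

Excesses away from the source are nonnegative, and $B_1\subset\cdots\subset B_k$. So the excess outside $B_j$ before the $j$th sweep is at most $a_{j-1}$.

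The only edges leaving $B_j$ join $w_j$ to its siblings and to its parent. In the $j$th sweep, $w_j$ cannot push to a sibling, and its residual capacity to its parent is at most $2$. Hence $a_j\le a_{j-1}+2$.

Since $t\notin B_k$, at most $2k=2k\lambda/r$ units reach $t$. Moreover $r>(n/2)^{1/k}\ge n^{1/k}/2$. Scaling the capacities multiplies both $\lambda$ and the bound on $a_k$ by the same factor. □

Thus, for fixed $k$, the worst-case ratio $\lambda/\delta_k$ is $\Theta(n^{1/k})$. (When the bound of Theorem 3.3 is zero, use $\delta_k\ge1$.) Taking $r=\lceil2k/\gamma\rceil+1$ shows that $\delta_k\ge\gamma\lambda$ can require $k=\Omega(\log n/\log\log n)$, for any fixed $0<\gamma\le1$.

### 4.2. A family for individual flow values

We next show that $\lambda$ cannot be replaced by $\lambda(s)$ in Theorem 3.3. We start from a layered graph with unique paths, in the manner of Hesse [9]. Following an idea of [2], we replace its vertices by strongly connected pieces. To pass from reachability to flow values, we take many copies and identify their ends so that all wrong turns from a given source lead to a small cut.

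Let $k\ge2$, $g=k^3$, $M=kg^2+1$, $\Gamma=(\mathbf Z/M\mathbf Z)^2$, $K=M^2$ and $q=\lceil64\log_2K\rceil$. Put $u_i=(i,i^2)$ for $i=1,\dots,g$. Choose sets $I(z)\subseteq\{1,\dots,q\}$, for $z\in\Gamma$, such that
$$|I(z)\setminus I(z')|\ge2\log_2K\qquad(z\ne z').\tag{4.1}$$
Such sets exist. For independent uniformly random subsets, Hoeffding's inequality bounds the probability of $|I(z)\setminus I(z')|\le q/8$ by $\exp(-q/32)<K^{-2}$, and there are fewer than $K^2$ ordered pairs.

**CYCLE Family** All capacities are $1$. Besides $t$, the network has three kinds of vertices.

- *Outlets.* For each $z\in\Gamma$ and $\eta\in\{0,1\}^{I(z)}$, there is a vertex $[z,\eta]$ with an arc to $t$.
- *Cycles.* For each $y\in\{0,1\}^q$, $j\in\{1,\dots,k\}$ and $x\in\Gamma$, there is a directed cycle $C(y,j,x)$ with positions $1,\dots,g$ in cyclic order. Positions are read modulo $g$. Position $i$ has one exit arc. For $j<k$, it leads to position $i+1$ of $C(y,j+1,x+u_i)$. For $j=k$, it leads to $[z,y|_{I(z)}]$, where $z=x+u_i$.
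- *Entrances.* For $x\in\Gamma$ and $i\in\{1,\dots,g\}$, put $z=x+ku_i$. For each 0–1 vector $w$ on $\{1,\dots,q\}\setminus I(z)$, there is a vertex $s(x,i,w)$. It has an arc to position $i+1$ of $C(y,1,x)$ for each $y$ extending $w$.

The number of vertices is at most $2^qK(1+kg+g)+1=k^{O(1)}$.

**Theorem 4.2.** *For every sequence $\Sigma$ of $k$ orderings of the CYCLE network, some entrance $s$ satisfies $\mathrm{val}(\Sigma,s)\le2\lambda(s)/k$.*

*Proof.* For a triple $(y,x,i)$, define its *route* as follows. It starts at position $i+1$ of $C(y,1,x)$. In each of the $k$ cycles that it meets, it follows the $g-1$ arcs from position $i+1$ to position $i$, which we call a *passage*, and then takes the exit arc. Call the triple *good* if one of its passages descends in one of the orderings of $\Sigma$.

Two different passages of a cycle together contain all its arcs. So at most one of its $g$ passages descends in a given ordering. For fixed $j$, each passage of each cycle $C(\cdot,j,\cdot)$ belongs to exactly one triple. Summing over the $k$ layers and the $k$ orderings, we see that at most a fraction $k^2/g=1/k$ of the triples are good.

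Assign to $s(x,i,w)$ the triples $(y,x,i)$ with $y$ extending $w$. This partitions the triples. Hence some entrance $s=s(x,i,w)$ has at most $D/k$ good triples among its $D=2^{|I(z)|}$ triples, where $z=x+ku_i$. The routes of these $D$ triples are vertex-disjoint and end at different outlets. Since $s$ has out-degree $D$, we get $\lambda(s)=D$.

By Lemma 2.1(ii), $\mathrm{val}(\Sigma,s)$ is at most the number of outlets reached from $s$ by $\Sigma$-monotone walks. We count these in two groups.

First consider a monotone walk from $s$ to an outlet $[z,\eta]$. It stays in the cycles of one vector $y$, and $\eta=y|_{I(z)}$. If it exits at positions $i_1,\dots,i_k$, then $\sum_ju_{i_j}=ku_i$ in $\Gamma$. Both sides have coordinates in $[0,M-1]$, so the equality holds in $\mathbf Z^2$. It follows that $\sum_j(i_j-i)^2=0$. Thus the walk enters each of its $k$ cycles at position $i+1$ and leaves it at position $i$.

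There are only $k-1$ junctions between the pieces of the walk. So its visit to some cycle lies within a single piece. This visit descends, hence repeats no vertex, and is therefore a passage of $(y,x,i)$. So this triple is good, and at most $D/k$ outlets $[z,\eta]$ are reached.

Next let $z'\ne z$. The vectors $y$ accessible from $s$ agree outside $I(z)$. By (4.1), the number of outlets $[z',\eta]$ reachable from $s$ is at most
$$2^{|I(z)\cap I(z')|}\le D/K^2 .$$
Summing over $z'$ gives at most $D/K\le D/k$ further outlets. Hence $\mathrm{val}(\Sigma,s)\le2D/k$. □

## 5. Conclusion

The factor $n$ of an MA ordering is the case $k=1$ of a trade-off. With $k$ orderings fixed in advance and pushes adapted to the source, the worst-case loss against $\lambda$ lies between $\Omega(n^{1/k}/k)$ and $O(n^{1/k})$. In Eulerian networks the loss disappears after $O(\log^2n)$ orderings. In general directed networks, no $n^{o(1)}$ fixed orderings can always approximate the individual values $\lambda(s)$ within a factor $n^{o(1)}$.

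We have not closed the gap of order $k$ between Theorems 3.3 and 4.1. We also do not know whether polylogarithmically many orderings give $\delta_k=\lambda$ in every directed network, or whether Theorem 3.3 remains true with the greedy pushes of [12].
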